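# A Short Proof of Linear Convergence for Parameter-Free Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the decentralized backtracking method of Kuruzov, Scutari, and Gasnikov for minimizing a sum of smooth, strongly convex functions over a network. The original proof of linear convergence tracks two auxiliary ratios and, when both are small, obtains contraction only over two iterations. We show that the same merit function contracts at *every* iteration, up to the factor that accounts for stepsize growth. The proof consists of one quadratic identity and one application of the line-search test, with no case distinction. Both estimates of the original theorem follow, the second without its hypothesis and with a better constant.

## 1 Introduction

Consider $m>1$ agents that communicate along the edges of a connected graph in order to solve

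$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x), \tag{P}$$

where the smooth, strongly convex loss $f_i$ is private to agent $i$. Kuruzov, Scutari, and Gasnikov [7] designed a method for (P) that finds its stepsize by local backtracking, without knowing any constant of the losses or the graph. Their main result [7, Theorem 4] establishes its linear convergence. Our purpose is to give a short proof of that theorem.

**Nonadaptive methods:** For tuned stepsizes, short contraction proofs are known for NIDS [8] and related schemes [1, 9]. The closest to ours is that of Alghunaim, Ryu, Yuan, and Sayed [1, Theorem 1], which combines an exact quadratic identity with the contractivity of a gradient step. The latter needs a stepsize $\alpha<2/L$, where $L$ is the smoothness constant.

**Adaptive methods:** Backtracking tests curvature in a single direction, so it may accept $\alpha\gg 1/L$. The analysis in [7] handles this through six lemmas (Lemmas 6–11 there). It introduces two ratios $r^k$ and $g^k$, shows that $g^{k+1}$ is large whenever both are small, and merges the resulting cases. Later works treat neighbor-only stepsize selection [6], composite losses [2, 4], and stepsizes capped by a local Lipschitz estimate [3]. These study other algorithms. We know of no other proof of [7, Theorem 4], although we have not been able to consult the proofs in [6].

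**The challenge:** Strong convexity readily contracts the primal error. The difficulty is to contract the *dual* error when the gradient step may be expansive.

**Major contributions:**

1. *A direct bound on the dual error:* Let $\Delta$ be the decrease of the merit function over one iteration, with the stepsize held fixed. In suitably scaled norms, the quadratic identity and the line-search give, respectively,
$$(\text{dual error})^2\le \Delta+(\text{gradient error})^2,\qquad (\text{gradient error})^2\le L\alpha\,\Delta .$$
Hence $(\text{dual error})^2\le(1+L\alpha)\Delta$. This observation replaces the ratio $g^k$, the two-iteration argument, and the case analysis of [7].

2. *Convergence guarantees:* We obtain a one-step estimate (Theorem 3) that implies both estimates of [7, Theorem 4] (Corollary 3.1) and the associated complexity bounds (Corollary 3.2).

The ingredients have precedents. Our identity is that of [1, Eq. (30)] with all norms weighted by the gossip matrix. The merit function and the use of the line-search test come from [7], and the dual metric goes back to [8]. For tuned stepsizes, a gradient error is also absorbed into a Bregman term in [5]. Our contribution is the combination in item 1. No result of these papers is invoked in the proofs.

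### 1.1 Notation and paper organization

Bold letters denote $m\times n$ matrices with one row per agent, and $x_i$ is the $i$-th row of $\mathbf X$. We use the trace inner product and write $\|\mathbf X\|_A^2:=\langle A\mathbf X,\mathbf X\rangle$. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_m(A)$ and pseudoinverse $A^\dagger$. We write $\mathbf X\in\mathtt{span}(A)$ if the columns of $\mathbf X$ lie in the range of $A$.

Sections 2 and 3 describe the setting and the algorithm, and Section 4 states the results. Appendices A and B contain the entire proof of Theorem 3.

## 2 Problem Setup

The communication graph $\mathcal G$ is undirected, static, and connected.

**Assumption 1.** *Every $f_i:\mathbb R^n\to\mathbb R$ is strongly convex and has a Lipschitz gradient.*

**Definition 2** (Gossip matrices). *A gossip matrix is a symmetric $\widetilde W\in\mathbb R^{m\times m}$ with $\widetilde W1_m=1_m$, whose entries are positive on the diagonal and on the edges of $\mathcal G$, and zero elsewhere.*

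The spectrum of such a matrix lies in $(-1,1]$, and the eigenvalue $1$ is simple. Fix $c\in(0,1/2]$ and set

$$P:=c(I-\widetilde W),\qquad W:=I-P,\qquad M:=P^\dagger-I,$$
$$w:=\lambda_m(W)=1-c(1-\lambda_m(\widetilde W)),\qquad p:=1-\lambda_2(W)=c(1-\lambda_2(\widetilde W)).$$

Then $0\prec W\preceq I$. On $\mathtt{span}(P)=1_m^\perp$, an eigenvector of $W$ with eigenvalue $\lambda$ is an eigenvector of $M$ with eigenvalue $\lambda/(1-\lambda)>0$. Therefore $\lambda_{\max}(M)=1/p-1$ and, for all $\mathbf d\in\mathtt{span}(P)$,

$$PM\mathbf d=W\mathbf d,\qquad PMP=W-W^2,\qquad p\|\mathbf d\|_M^2\le\|\mathbf d\|_W^2. \tag{1}$$

Let $x^\star$ solve (P), and define

$$F(\mathbf X):=\sum_{i=1}^m f_i(x_i),\qquad \mathbf X^\star:=1_m(x^\star)^\top,\qquad \mathbf D^\star:=-\nabla F(\mathbf X^\star).$$

We have $P\mathbf X^\star=0$, and optimality of $x^\star$ gives $\mathbf D^\star\in\mathtt{span}(P)$.

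## 3 The Algorithm

The following is Algorithm 1 of [7], with its backtracking subroutine written inline.

> **Algorithm 1**
>
> **Data:** $\mathbf X^0\in\mathbb R^{m\times n}$, $\mathbf D^0=0$, $\alpha^{-1}>0$ (the stepsize of index $-1$), $\delta\in(0,1]$, and $\{\gamma^k\}\subseteq[1,\infty)$. For $k=0,1,\dots$:
>
> **(S.1) Communication:**
> $$\mathbf X^{k+1/2}=W\mathbf X^k,\qquad \mathbf D^{k+1/2}=W\big(\mathbf D^k+\nabla F(\mathbf X^{k+1/2})\big).$$
>
> **(S.2) Line-search:** With $z=x_i^{k+1/2}$ and $v=d_i^{k+1/2}$, agent $i$ starts from $\alpha=\gamma^k\alpha^{k-1}$ and halves $\alpha$ until
> $$\frac{f_i(z-\alpha v)-f_i(z)}{\alpha}\le-\langle\nabla f_i(z),v\rangle+\frac\delta2\|v\|^2. \tag{2}$$
> The accepted value is $\alpha_i^k$.
>
> **(S.3) Min-consensus:** $\alpha^k=\min_i\alpha_i^k$.
>
> **(S.4) Update:**
> $$\mathbf X^{k+1}=\mathbf X^{k+1/2}-\alpha^k\mathbf D^{k+1/2},$$
> $$\mathbf D^{k+1}=\mathbf D^{k+1/2}+\tfrac1{\alpha^k}\big(\mathbf X^k-\mathbf X^{k+1/2}\big)-\nabla F(\mathbf X^{k+1/2}).$$

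### 3.1 Discussion

**On the backtracking:** If $f_i$ is $L$-smooth on the tested segment, then (2) holds for $\alpha\le\delta/L$, so the search terminates. By convexity, the left side of (2) is nondecreasing in $\alpha$. Thus $\alpha^k$ passes the test of every agent, and summing over the agents gives

$$F(\mathbf X^{k+1})\le F(\mathbf X^{k+1/2})+\big\langle\nabla F(\mathbf X^{k+1/2}),\mathbf X^{k+1}-\mathbf X^{k+1/2}\big\rangle+\frac{\delta}{2\alpha^k}\|\mathbf X^{k+1}-\mathbf X^{k+1/2}\|^2. \tag{3}$$

**On the updates:** With $\mathbf S^k:=\alpha^k\big(\mathbf D^k+\nabla F(\mathbf X^{k+1/2})\big)$, step (S.4) becomes

$$\mathbf X^{k+1}=W(\mathbf X^k-\mathbf S^k),\qquad \alpha^k(\mathbf D^{k+1}-\mathbf D^k)=P(\mathbf X^k-\mathbf S^k). \tag{4}$$

In particular, $\mathbf D^k\in\mathtt{span}(P)$ for all $k$.

## 4 Convergence Results

We keep the merit function $V^k$ and the ratio $r^k$ of [7]:

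$$V^k:=\|\mathbf X^k-\mathbf X^\star\|^2+(\alpha^{k-1})^2\|\mathbf D^k-\mathbf D^\star\|_M^2,$$

$$r^k:=\frac{\sqrt{\|\mathbf X^k\|_P^2+\|P\mathbf S^k\|_M^2}}{\max\big(\|\mathbf X^k-\mathbf X^\star\|,\ \alpha^k\|\mathbf D^k-\mathbf D^\star\|_M\big)}, \tag{5}$$

with $r^k:=0$ if $V^k=0$. The ratio $r^k$ is retained only to recover the statements of [7]. We also set $q^k:=\max(\alpha^k/\alpha^{k-1},1)^2$.

The *local strong convexity and smoothness constants* at iteration $k$ are any numbers $0<\mu^k\le L^k$ for which the Bregman distance

$$B^k:=F(\mathbf X^\star)-F(\mathbf X^{k+1/2})-\big\langle\nabla F(\mathbf X^{k+1/2}),\mathbf X^\star-\mathbf X^{k+1/2}\big\rangle$$

satisfies the two standard inequalities

$$B^k\ge\frac{\mu^k}{2}\|\mathbf X^{k+1/2}-\mathbf X^\star\|^2,\qquad B^k\ge\frac1{2L^k}\|\nabla F(\mathbf X^{k+1/2})-\nabla F(\mathbf X^\star)\|^2. \tag{6}$$

The global constants of Assumption 1 always qualify.

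**Theorem 3.** *Under Assumption 1, the iterates of Algorithm 1 satisfy, for every $k\ge0$,*

$$V^{k+1}\le q^k(1-\rho^k)V^k,\qquad \rho^k:=\min\Big(\rho_1^k,\ \max\big((r^k)^2,\sigma^k\big)\Big), \tag{7}$$

*where*

$$\rho_1^k:=\frac{\mu^k\alpha^kw^2}{2},\qquad \sigma^k:=\frac{p}{2(1+L^k\alpha^k)}.$$

The new term $\sigma^k$ keeps the estimate effective as $r^k\to0$. The theorem of [7] follows by comparing constants.

**Corollary 3.1** ([7, Theorem 4]). *For every $k\ge0$,*

$$V^{k+1}\le q^k\Big(1-\min\big(\rho_1^k,\delta(r^k)^2\big)\Big)V^k \tag{8}$$

*and*

$$V^{k+2}\le q^{k+1}q^k(1-\rho_2^k)V^k, \tag{9}$$

*where*

$$\rho_2^k:=\frac{w^2}{128(\gamma^k)^2\max(1,\lambda_{\max}(M))}\min\Big(\mu^{k+1}\alpha^{k+1},\ \mu^k\alpha^k,\ \frac1{L^k\alpha^k}\Big)<1.$$

*In fact $\rho^k\ge16\rho_2^k$, and (9) does not need the hypothesis $r^k<\sqrt2/4$ imposed in [7].*

**On the local constants:** In [7], $\mu^k$ and $L^k$ are described as constants "along the segment" $[x_i^{k+1/2},x^\star]$, and they enter the proof exactly through (6); see [7, Eq. (42)]. We therefore take (6) as their definition. It holds with the strong convexity modulus on the segments and the Lipschitz constant of the gradients on the balls centered at $x^\star$ that reach $x_i^{k+1/2}$. A Lipschitz constant on the segments alone is not enough: under that reading, (9) is false. Appendix E proves both facts.

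**On the size of $\rho_1^k$:** The statement in [7] also records that $\rho_1^k<1$. If the step is nonzero and the modulus $\mu^k$ is valid along it too, then (3) gives $\mu^k\alpha^k\le\delta$, and so $\rho_1^k\le1/2$. Otherwise the bound can fail, since a zero direction accepts every stepsize. None of (7)–(9) depends on it.

We turn to the iteration complexity. Given $N\ge1$, choose $0<\mu\le L$ such that:

- (6) holds with $(\mu,L)$ for all $k<N$;
- each $f_i$ is $\mu$-strongly convex and $L$-smooth on the convex hull of the points $x_i^{k+1/2}$, $x_i^{k+1}$, and the last rejected trial point (if any) of each search, for $k<N$;
- the initial stepsize is at least $\delta/(2L)$.

The rejected points and the initial stepsize are needed for the bound $\alpha^k\ge\delta/(2L)$, on which [7] also relies. Let $\kappa:=L/\mu$.

**Corollary 3.2.** *Suppose $\gamma^k\le((k+\beta_1)/(k+1))^{\beta_2}$ for some $\beta_1\ge1$ and $\beta_2>0$. Then*

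$$V^N\le(eN)^{2\beta_2(\beta_1-1)}\exp\Big(-\frac{N-1}{8T}\Big)V^0 \tag{10}$$

*holds with either of the following values of $T$.*

**(i)** *If $r^k\ge r_{\mathtt{low}}:=\frac1{\sqrt2}\min\big(\frac12,\lambda_{\max}(M)^{-1/2}\big)$ for all $k<N$, one may take*
$$T=\max\Big(\frac1p,\ \frac{\kappa}{\delta w^2}\Big).$$

**(ii)** *In all cases, one may take*
$$T=\frac{\kappa}{w^2\min(\delta,p)}.$$

*Consequently, for $0<\varepsilon\le V^0/(2T)$,*

$$\|\mathbf X^N-\mathbf X^\star\|^2+\frac1{4L^2}\|\mathbf D^N-\mathbf D^\star\|_M^2\le\varepsilon\quad\text{once}\quad N\ge N_\varepsilon=\mathcal O\big(T\log(V^0/\varepsilon)\big),$$

*where the hidden constant depends only on $\beta_1$ and $\beta_2$.*

These values of $T$ are no larger than the factors $\delta^{-1}\max(1/p,\kappa/w^2)$ and $\kappa/(\delta w^2p)$ in [7, Corollary 4.1]. The restriction on $\varepsilon$ absorbs an initial phase of $\mathcal O(T\log T)$ iterations, which appears as $N_0$ in [7, Lemma 12].

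Theorem 3 also gives another condition for the network and the losses to decouple. Whenever $L^k\alpha^k\le C$, we have $\rho^k\ge\min\big(\rho_1^k,\,p/(2+2C)\big)$, regardless of $r^k$.

# Appendix

## A Proof of Theorem 3

Fix $k$ and write $\alpha=\alpha^k$. Define the primal, dual, and gradient errors

$$\mathbf x:=\mathbf X^k-\mathbf X^\star,\qquad \mathbf d:=\alpha(\mathbf D^k-\mathbf D^\star),\qquad \mathbf g:=\alpha\big(\nabla F(\mathbf X^{k+1/2})-\nabla F(\mathbf X^\star)\big).$$

Then $\mathbf X^{k+1/2}-\mathbf X^\star=W\mathbf x$, $\ \mathbf s:=\mathbf S^k=\mathbf g+\mathbf d$, and $\mathbf d\in\mathtt{span}(P)$. Let

$$U:=\|\mathbf x\|^2+\|\mathbf d\|_M^2,\qquad \Delta:=U-V^{k+1}.$$

We will show that $\Delta\ge\rho^kU$, using an exact expression for $\Delta$ and a lower bound supplied by the line-search.

**Lemma 4.** $\ \Delta=\|\mathbf x\|_P^2+2\langle\mathbf g,W\mathbf x\rangle+\|\mathbf d\|_W^2-\|\mathbf g\|_W^2.$

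*Proof.* See Appendix B.1. □

**Lemma 5.** $\ \Delta\ge2\alpha B^k+\|\mathbf x\|_P^2+\|P\mathbf s\|_M^2.$

*Proof.* See Appendix B.2. □

Lemma 5, the first inequality in (6), and the definition (5) of $r^k$ (where $\|\mathbf X^k\|_P=\|\mathbf x\|_P$) give

$$\Delta\ge2\rho_1^k\|\mathbf x\|^2+(r^k)^2\|\mathbf d\|_M^2. \tag{11}$$

The second inequality in (6) and Lemma 5 give

$$\|\mathbf g\|_W^2\le\|\mathbf g\|^2\le2L^k\alpha^2B^k\le L^k\alpha\,\Delta .$$

Since $\nabla F$ is monotone, $\langle\mathbf g,W\mathbf x\rangle\ge0$. Hence (1) and Lemma 4 yield the key estimate

$$p\|\mathbf d\|_M^2\le\|\mathbf d\|_W^2\le\Delta+\|\mathbf g\|_W^2\le(1+L^k\alpha)\Delta,$$

that is,

$$\Delta\ge2\sigma^k\|\mathbf d\|_M^2. \tag{12}$$

Averaging (11) and (12) gives $\Delta\ge\rho_1^k\|\mathbf x\|^2+\sigma^k\|\mathbf d\|_M^2$. Together with (11), this shows that $\Delta\ge\rho^kU$, or

$$0\le V^{k+1}\le(1-\rho^k)U.$$

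If $U=0$, both sides of (7) vanish. Otherwise the last display forces $\rho^k\le1$, and (7) follows from $U\le q^kV^k$. □

## B Proof of the Intermediate Results in Appendix A

### B.1 Proof of Lemma 4

Let $\mathbf y:=\mathbf x-\mathbf s$, so that $\mathbf y+\mathbf d=\mathbf x-\mathbf g$. By (4) and then (1),

$$\begin{aligned}
V^{k+1}&=\|W\mathbf y\|^2+\|\mathbf d+P\mathbf y\|_M^2\\
&=\|\mathbf d\|_M^2+2\langle W\mathbf d,\mathbf y\rangle+\|\mathbf y\|_W^2\\
&=\|\mathbf d\|_M^2-\|\mathbf d\|_W^2+\|\mathbf x-\mathbf g\|_W^2 .
\end{aligned}$$

Subtract this from $U$ and expand the last square. □

### B.2 Proof of Lemma 5

Let $\mathbf x^+:=\mathbf X^{k+1}-\mathbf X^\star=W\mathbf x-W\mathbf s$. Bound $F(\mathbf X^{k+1})$ from below by convexity at $\mathbf X^\star$, and from above by (3) and $\delta\le1$:

$$F(\mathbf X^\star)+\langle\nabla F(\mathbf X^\star),\mathbf x^+\rangle\le F(\mathbf X^{k+1/2})+\langle\nabla F(\mathbf X^{k+1/2}),\mathbf x^+-W\mathbf x\rangle+\frac{\|W\mathbf s\|^2}{2\alpha}.$$

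Multiplying by $2\alpha$ and rearranging gives $2\alpha B^k\le2\langle\mathbf g,\mathbf x^+\rangle+\|W\mathbf s\|^2$. By (1), $\|W\mathbf s\|^2+\|P\mathbf s\|_M^2=\|\mathbf s\|_W^2$. Using also $\mathbf s-\mathbf g=\mathbf d$, we obtain

$$\begin{aligned}
2\alpha B^k+\|P\mathbf s\|_M^2&\le2\langle\mathbf g,W\mathbf x\rangle-2\langle\mathbf g,W\mathbf s\rangle+\|\mathbf s\|_W^2\\
&=2\langle\mathbf g,W\mathbf x\rangle+\|\mathbf d\|_W^2-\|\mathbf g\|_W^2 .
\end{aligned}$$

By Lemma 4, the right side equals $\Delta-\|\mathbf x\|_P^2$. □

## C Proof of Corollary 3.1

Estimate (8) follows from (7) because $\delta\le1$. For (9), let

$$\theta:=\min\Big(\mu^k\alpha^k,\frac1{L^k\alpha^k}\Big),\qquad \Lambda:=\max(1,\lambda_{\max}(M)).$$

Since $\theta^2\le\mu^k/L^k\le1$, we have $\rho_2^k\le1/128$ and $1+L^k\alpha^k\le2/\theta$. Moreover, $1/p=1+\lambda_{\max}(M)\le2\Lambda$. Therefore

$$\rho^k\ge\min(\rho_1^k,\sigma^k)\ge\min\Big(\frac{w^2\theta}{2},\frac{\theta}{8\Lambda}\Big)\ge\frac{w^2\theta}{8\Lambda}\ge16\rho_2^k.$$

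Applying (7) at $k+1$ and at $k$ gives $V^{k+2}\le q^{k+1}V^{k+1}\le q^{k+1}q^k(1-\rho_2^k)V^k$. □

## D Proof of Corollary 3.2

We may assume that $V^k>0$ for all $k\le N$, since otherwise $V^N=0$. We apply Theorem 3 with $(\mu^k,L^k)=(\mu,L)$ and first show that

$$\sum_{k<N}\rho^k\ge\frac{N-1}{8T}. \tag{13}$$

At iteration $k$, either $\alpha^k=\gamma^k\alpha^{k-1}\ge\alpha^{k-1}$, or some agent rejected $2\alpha^k$, which forces $2\alpha^k>\delta/L$. By induction, $\alpha^k\ge\delta/(2L)$. Thus $\rho_1^k\ge\delta w^2/(4\kappa)\ge1/(4T)$ for both values of $T$.

**(i)** Here $(r^k)^2\ge r_{\mathtt{low}}^2\ge p/8\ge1/(8T)$, and (13) follows.

**(ii)** We claim that, for $k+1<N$, at least one of $\alpha^k,\alpha^{k+1}$ is at most $1/(\mu w)$. If $\mathbf S^j\ne0$ for some $j\in\{k,k+1\}$, then (3) and strong convexity give $\alpha^j\le\delta/\mu\le1/(\mu w)$.

Suppose instead that $\mathbf S^k=\mathbf S^{k+1}=0$. With $\mathbf Y:=P\mathbf X^k$, (4) gives

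$$\mathbf X^{k+1/2}-\mathbf X^{k+3/2}=W\mathbf Y,\qquad \nabla F(\mathbf X^{k+1/2})-\nabla F(\mathbf X^{k+3/2})=\mathbf D^{k+1}-\mathbf D^k=\mathbf Y/\alpha^k .$$

Strong convexity yields $\|\mathbf Y\|/\alpha^k\ge\mu w\|\mathbf Y\|$. If $\mathbf Y$ were zero, the rows of $\mathbf X^k$ would coincide and $\nabla F(\mathbf X^k)=-\mathbf D^k\in\mathtt{span}(P)$, which means $V^k=0$. So $\mathbf Y\neq0$, and the claim holds.

Consequently, at least $\lfloor N/2\rfloor$ indices $k<N$ satisfy $\sigma^k\ge pw/(4\kappa)\ge1/(4T)$. This proves (13).

**Conclusion.** Let $\beta:=2\beta_2(\beta_1-1)$. We have $q^k\le(\gamma^k)^2\le e^{\beta/(k+1)}$, so $\prod_{k<N}q^k\le(eN)^\beta$. Iterating (7) with $1-\rho^k\le e^{-\rho^k}$ and using (13) proves (10).

Since $\alpha^{N-1}\ge\delta/(2L)$ and $T\ge1/\delta$, the error in the corollary is at most $V^N/\delta^2\le T^2V^N$. Because $N^\beta e^{-N/(16T)}=\mathcal O(T^\beta)$, (10) bounds it by

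$$C_\beta\,T^{\beta+2}e^{-N/(16T)}V^0,$$

where $C_\beta$ depends only on $\beta$. The expression for $N_\varepsilon$ follows from $\log(2T)\le\log(V^0/\varepsilon)$. □

## E On the Local Constants

This appendix supports the discussion of (6) and is not part of the contraction argument.

**Sufficient conditions for (6):** Let $z=x_i^{k+1/2}$ and $\varphi:=f_i-\langle\nabla f_i(z),\cdot\rangle$. Then $z$ minimizes $\varphi$, and agent $i$ contributes $\varphi(x^\star)-\varphi(z)$ to $B^k$. If $f_i$ is $\mu^k$-strongly convex on $[z,x^\star]$, this contribution is at least $\frac{\mu^k}2\|z-x^\star\|^2$.

Now let $\nabla f_i$ be $L^k$-Lipschitz on the closed ball with center $x^\star$ and radius $\|z-x^\star\|$. The point $y:=x^\star-\nabla\varphi(x^\star)/L^k$ lies in this ball, so

$$\varphi(z)\le\varphi(y)\le\varphi(x^\star)-\frac{\|\nabla f_i(x^\star)-\nabla f_i(z)\|^2}{2L^k}.$$

Summing over $i$ gives (6).

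**A Lipschitz constant on the segment does not suffice:** Take $m=n=2$, $\widetilde W=\frac121_21_2^\top$, and $c=\frac12$. Set $\delta$, every $\gamma^k$, and the initial stepsize equal to $1$. For $t>0$, let

$$f_{1,2}(y)=\tfrac12y^\top\begin{pmatrix}1&t\\t&1+t^2\end{pmatrix}y\mp\tfrac12\langle(3,t),y\rangle,\qquad x_1^0=-x_2^0=e_1:=(1,0).$$

Then $x^\star=0$, $d_1^\star=\frac12(3,t)$, $w=\frac12$, and $\lambda_{\max}(M)=1$. The variables of agent 2 remain the negatives of those of agent 1. Direct computation gives $\alpha^0=\alpha^1=1$, $\ x_1^{1/2}=x_1^{3/2}=\frac12e_1$, and

$$(x_1^1,d_1^1)=(e_1,e_1),\qquad (x_1^2,d_1^2)=\big(\tfrac12e_1,\tfrac32e_1\big).$$

Hence

$$V^0=\frac{13+t^2}2,\qquad V^2=\frac{1+t^2}2,\qquad (r^0)^2=\frac3{9+t^2}.$$

On the segments $[\pm\frac12e_1,0]$, the strong convexity modulus is $1$ and the gradients are $\sqrt{1+t^2}$-Lipschitz. With these constants, (9) would assert that

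$$\frac{12}{13+t^2}\ge\frac1{512\sqrt{1+t^2}}.$$

This fails for large $t$, even though $r^0<\sqrt2/4$. In contrast, the smallest $L^0$ allowed by (6) is $1+t^2$, for which (9) gives the correct order $t^{-2}$.
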